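# Path Replication in Caching Networks with Horizon-Independent Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider arbitrary networks of caches facing adversarial requests. Li, Si Salem, Neglia, and Ioannidis obtained $O(\sqrt T)$ regret at ratio $1-1/e-\delta$ using prefetching and control messages. They asked whether a path replication algorithm can have sublinear approximate regret. We give one that uses neither prefetching nor control messages, and whose $(1-1/e)$-regret is bounded independently of $T$. For bounded path lengths, its regret is within a constant factor of the best possible for any online policy. With a shared random seed, it also exceeds the ratio $1-(1-1/d)^d$ of the standard concave relaxation, where $d$ bounds the number of caches on a path.

## 1 INTRODUCTION

In a caching network, a request follows a path toward a server until it meets a copy of the requested item. The item then returns along the same path, at a cost. We want caches to learn what to store when an adversary chooses both items and paths.

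Let $N$ be the catalog size, $S$ the total cache capacity, $\bar L$ the largest path cost, and $\bar R$ the largest number of requests in each of $T$ rounds. The main theorem of Li et al. [12, Theorem 4.1 and Corollary 4.2] gives a distributed algorithm with $(1-1/e-\delta)$-regret

$$O\big(\bar R\bar L\,S^3\delta^{-1}\sqrt{T\log N}\big).\tag{1}$$

Their algorithm sends control messages over the entire path of every request, and it fetches items outside the normal response traffic. *Path replication* algorithms, such as LRU applied along the response path, only decide whether to keep an item that is already passing by. Li et al. prove that one such algorithm has linear $\alpha$-regret for every $\alpha>0$. They leave open whether any has sublinear $\alpha$-regret.

We resolve this question while also forbidding control messages. The difficulty is that a hit hides the request from all caches upstream. Thus, what one cache learns depends on the random contents of the others. Contents also persist over time, so the independence on which randomized rounding relies is lost. We restore it exactly, by swapping at most one item in each cache that has been observed.

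Our contributions are as follows. Write $\alpha_d=1-(1-1/d)^d>1-1/e$.

- We give a path replication algorithm, OnPathHedge, with $(1-\epsilon)\alpha_d$-regret $O(\epsilon^{-2}\bar LS\log N)$. Its $(1-1/e)$-regret is $O(d^2\bar LS\log N)$, which involves neither $T$ nor $\bar R$.
- We prove a lower bound that matches our precise upper bound for fixed $d$. It holds even for centralized policies with free prefetching.
- We obtain horizon-independent regret in the exact round-based protocol of [12], with or without update costs.
- We raise the ratio strictly above $\alpha_d$ using a shared seed. We also give a guarantee against time-varying allocations, the other direction proposed in [12].

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 contains the algorithm and the main theorem. Sections 5 and 6 treat update costs and extensions, and Section 7 concludes. Proofs are in the appendices.

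## 2 RELATED WORK

The model is due to Ioannidis and Yeh [11], who study stationary demand. Offline, a concave relaxation followed by pipage rounding gives the ratio $\alpha_d$ [1, 18]. We know of no better polynomial-time ratio for general caching networks. Adversarial regret has been studied extensively for single caches and bipartite networks [2, 16, 17].

For general networks, the strongest alternatives to (1) that we know come from online submodular maximization. Harvey et al. [10] use first-order regret bounds to improve the dependence on the rank. Si Salem et al. [19] apply online convex optimization to the concave relaxation, obtaining the ratio $\alpha_d$ as well as dynamic regret bounds. Both assume full information and free changes of allocation. The table compares orders of growth for $\bar R=\bar L=1$. The parameter $\chi$, defined in Section 6, is at most the number of caches.

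| Result | Ratio | Regret | Path replication |
|---|---|---|---|
| Li et al. [12] | $1-1/e-\delta$ | $\delta^{-1}S^3\sqrt{T\log N}$ | no |
| Harvey et al. [10] | $1-1/e-\delta$ | $\sqrt{ST\log N}$ | no |
| Si Salem et al. [19] | $\alpha_d$ | $S\sqrt{T\log N}$ | no |
| Theorem 4.2 | $(1-\epsilon)\alpha_d$ | $\epsilon^{-2}S\log N$ | yes |
| Theorem 6.1 (shared seed) | $\alpha_d+\Omega(1/\chi)$ | $\chi^2S\log N$ | yes |

Recent bandit and distributed algorithms [7, 20] need less information, but may still choose a new solution in every round. Combining partial feedback with switching costs is a known source of difficulty [6].

We borrow several tools. Hedge over subsets of fixed size appears in [15]. Explicit monotone couplings of the underlying distributions appear in [3], and our Lemma A.1 is a coupling of this kind. Learning from a random sample of rounds is the idea of label-efficient prediction [4]. Postponing a move until it is needed is classical [14]. This removes prefetching, but it does not supply the missing feedback. Trading a small multiplicative loss for a horizon-free additive term goes back to [13], as does bounding weight ratios to track a moving comparator. Our contributions are the mechanism that makes these tools work on the miss stream alone and the correlated rounding of Section 6.

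## 3 MODEL

### 3.1 Caching Network

The network is a symmetric directed graph, and the catalog $\mathcal C$ has $N$ items of equal size. Each item is held permanently by its designated servers. There are $n$ nodes with a cache, and cache $v$ has capacity $c_v$, where $1\le c_v<N$. (A cache that can hold the whole catalog is covered by adding a dummy item.) An allocation $A$ specifies sets $A_v\subseteq\mathcal C$ with $|A_v|\le c_v$. We write $X+i$ and $X-i$ for adding and removing an element, and set

$$S=\sum_v c_v,\qquad H=\sum_v c_v\ln\frac{eN}{c_v}.$$

Then $S\le H\le S\ln(eN)$ and $\sum_v\ln\binom N{c_v}\le H$.

### 3.2 Requests and Routing Costs

A request $r=(i,p)$ consists of an item $i$ and a simple path $p$ whose last node, and no other, is a designated server of $i$. For $k<|p|$, let $w_k\ge0$ be the cost of sending a response from $p_{k+1}$ to $p_k$. Let $U_k$ be the set of caches among $p_1,\dots,p_k$. The *caches on $p$* are those in $U_{|p|-1}$. The caching gain is

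$$f_r(A)=\sum_{k<|p|}w_k\,\mathbb 1\big(i\in A_v\text{ for some }v\in U_k\big).$$

Every path has total cost at most $\bar L$ and at most $d$ caches, where $d\ge2$. In particular, $\alpha_d\le3/4$. Nodes know $\bar L$ and $d$, and the node issuing a request knows the static edge costs of its path.

### 3.3 Online Problem

An adversary fixes requests $r_1,\dots,r_J$ in advance. Each is served before the next arrives, as in [11]. If they are grouped into rounds, then $J\le\bar RT$. Let $A^\tau$ be the allocation met by request $\tau$. The $\alpha$-regret is $\alpha\,\mathrm{OPT}-\mathrm{ALG}$, where

$$\mathrm{OPT}=\max_A\sum_\tau f_{r_\tau}(A),\qquad \mathrm{ALG}=\mathbb E\sum_\tau f_{r_\tau}(A^\tau).$$

A *path replication algorithm* starts with empty caches and obeys two rules.

1. The only packets are requests and responses, which may carry headers. The first node storing the item must serve the request, and nodes beyond it learn nothing.
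2. A cache changes its contents only when it sends or forwards a response. It may discard items, and the only item it may add is the one in that response.

Such an algorithm incurs no update cost.

## 4 A PATH REPLICATION ALGORITHM

### 4.1 Subset Selector

Consider a cache of capacity $c$ with positive weights $W=(W_j)_{j\in\mathcal C}$. For sets $X$ of size $c$, define

$$W^X=\prod_{j\in X}W_j,\qquad Z(W)=\sum_{|X|=c}W^X,\qquad \mu_W(X)=\frac{W^X}{Z(W)}.$$

Let $y_i(W)\in(0,1)$ be the probability that $i\in X$ under $\mu_W$. The cache keeps a *plan* $X$, which lists $c$ item names. It updates the plan as follows.

```
Algorithm 1: Subset Selector
initialize():
    W_j ← 1 for all j;  draw X from μ_W
redraw(i):
    draw an independent X' from μ_W
    if i ∈ X' \ X:       X ← X + i − j, with j uniform in X \ X'
    else if i ∈ X \ X':  X ← X − i + j, with j uniform in X' \ X
```

Although a redraw makes at most one swap, it erases the effect of having observed whether $i\in X$.

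**Lemma 4.1.** *Let $W$ and $W'$ agree outside coordinate $i$. Suppose $X$ has law $\mu_W$ conditioned on $i\in X$, or conditioned on $i\notin X$. After* redraw$(i)$ *with weights $W'$, the plan has law $\mu_{W'}$.*

The proof is in Appendix A.

### 4.2 OnPathHedge Overview

Each cache $v$ runs its own selector, with weights $W_v$, plan $X_v$, and marginals $y_{vi}=y_i(W_v)$. Its actual contents satisfy $A_v\subseteq X_v$. A planned item that is absent is stored the next time it passes. The parameters are a sampling rate $q\in(0,1]$ and a step size $\eta\in(0,1]$.

```
Algorithm 2: OnPathHedge, on request (i, p)
At the first node:
    mark at most one edge of p, choosing edge k with probability q·w_k / L̄
    P ← 1
Upstream, if edge k is marked:
    for each cache v ∈ U_k, in path order:        // v is "probed"
        if i ∈ X_v: the probe stops (leave the loop)
        else: P ← P·(1 − y_vi)
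    if the probe did not stop and P > 1 − α_d:
        raise a flag with probability 1/(4P)
The request continues to the first node that stores i.
Downstream, at each cache v on p that sends or forwards the response:
    if v was probed:
        if the flag is raised: W_vi ← (1 + η)·W_vi
        redraw(i)
    A_v ← (A_v + i) ∩ X_v
```

The flag probability is valid because $1-\alpha_d\ge1/4$. Our main result is the following.

**Theorem 4.2.** *Let $\epsilon\in(0,1]$, $\eta=\epsilon$, and $q=\epsilon/2$. OnPathHedge is a path replication algorithm, and for every network and request sequence,*

$$\mathrm{ALG}\ \ge\ (1-\epsilon)\,\alpha_d\,\mathrm{OPT}-\frac{7\bar LH}{\epsilon^2}.$$

The proof, in Appendix B, has three steps.

First, Lemma 4.1 keeps the plans independent, with laws $\mu_{W_v}$, conditionally on all earlier probes. A probe therefore survives with probability exactly $P$, which the flag probability cancels.

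Second, flags drive learning on the edges that are covered with probability below $\alpha_d$. On those edges the concave relaxation is linear. The other edges already earn the target ratio, so we never need to learn from a rare miss.

Third, only a stopped probe can add an absent item to a plan. Probes stop at a rate proportional to the gain, so absent items cost only a fraction $q$ of it.

**Corollary 4.3.** *With $\epsilon=1/(5d)$, the $(1-1/e)$-regret is at most $175\,d^2\bar LH$. With $\epsilon=\delta$, the $(1-1/e-\delta)$-regret is at most $7\bar LH/\delta^2$, whatever the value of $d$.*

### 4.3 Information Exchanged

Since $A_v\subseteq X_v$, a cache that lets the probe pass does not store the item. Hence the probe travels inside the request, and every probed cache handles the response. A header needs only the marked position, the probe's status, the number $P$, and the flag.

A probed cache computes its marginal and draws $X'$ in $O(Nc_v)$ arithmetic operations, using the standard recursion for elementary symmetric polynomials [5]. Other caches only perform membership tests. No node needs to know the horizon.

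### 4.4 A Lower Bound

The additive term $\bar LH$ is unavoidable.

**Lemma 4.4.** *Let $\alpha>1/3$, and fix capacities with $c_v\le N/4$. There is a network with one cache per path in which every online policy has $\alpha$-regret at least $(\alpha-\frac13)\bar LH/4$ on some sequence of at most $nN$ requests. This includes centralized policies that prefetch for free.*

The proof is in Appendix C. For these capacities, bounded $d$, and long enough horizons, the minimax $(1-1/e)$-regret is therefore $\Theta(\bar LH)$, with or without the path replication restriction.

## 5 UPDATE COSTS

In the protocol of [12], the allocation is frozen during each round of at most $\bar R$ requests, and control messages are allowed. Between rounds, any item can be fetched at a cost of at most $\bar w$. Let $\mathrm{UC}$ be the expected total cost of these fetches.

To follow this protocol, we update weights and plans as in Algorithm 2, carrying probes and flags in control messages. Each cache loads its current plan at the start of every round.

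**Theorem 5.1.** *Let $\epsilon\in(0,1]$, $\eta=\epsilon$, and $q=\min\{1/(4\bar R),\,\epsilon\bar L/(12\bar w)\}$. Then*

$$\mathrm{ALG}-\mathrm{UC}\ \ge\ (1-\epsilon)\alpha_d\,\mathrm{OPT}-H\max\Big\{\frac{12\bar R\bar L}{\epsilon},\frac{36\bar w}{\epsilon^2}\Big\}.$$

The proof is in Appendix D. Taking $\epsilon=1/(5d)$ removes the dependence on $T$ from both Theorems 4.1 and 5.2 of [12]. With free updates ($\bar w=0$), the $(1-1/e)$-regret is at most $60\,d\bar R\bar LH$, in place of (1).

With free updates and $T\ge16H$, the choice $\epsilon=4\sqrt{H/T}$ gives $\alpha_d$-regret at most $6\bar R\bar L\sqrt{HT}$. This improves the stated bound of [19] by a factor of order $\sqrt S$.

## 6 EXTENSIONS

Both extensions are path replication algorithms.

**Exceeding the Ratio $\alpha_d$.** Label the caches with $\chi$ labels so that the caches on any admissible path have distinct labels. One can always take $\chi=n$. In a hierarchy whose paths visit each level at most once, the levels serve as labels. A random seed, distributed once at initialization, gives caches with paired labels opposite preferences among items. This makes duplicates along a path less likely.

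**Theorem 6.1.** *Let $\beta=\alpha_d+1/(3200\chi)$ and $\epsilon\in(0,1/2]$. There is a path replication algorithm with a shared seed, using polynomially many operations per request, such that*

$$\mathrm{ALG}\ \ge\ (1-2\epsilon)\beta\,\mathrm{OPT}-2001\,\bar LH/\epsilon^2.$$

The algorithm and proof are in Appendix E. With $\epsilon=1/(12800\chi)$, the regret at ratio $\alpha_d+1/(6400\chi)$ is $O(\chi^2\bar LH)$.

For short known horizons, Theorem 4.2 with $\epsilon=\min\{1,(H/J)^{1/3}\}$ gives $\alpha_d$-regret $O(\bar LH^{1/3}J^{2/3})$. The smaller of these two bounds is $O(\bar L\sqrt{\chi HJ})$, by taking their geometric mean with exponents $1/4$ and $3/4$. Since $\chi\le S$, path replication is at least as good, in order, as the full-information bound of [19] at every horizon.

**Dynamic Regret.** Let $B^1,\dots,B^J$ be any allocations with full caches, fixed in advance. Let $\Lambda=\sum_{\tau<J}\sum_v|B_v^{\tau+1}\setminus B_v^\tau|$ count their replacements.

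**Theorem 6.2.** *For $\epsilon\in(0,1/2]$, a variant of OnPathHedge that knows neither $J$ nor $\Lambda$ satisfies*

$$\mathrm{ALG}\ \ge\ (1-2\epsilon)\alpha_d\sum_\tau f_{r_\tau}(B^\tau)-\frac{7\bar L}{\epsilon^2}\Big(H+\Lambda\ln\frac{24N}{\epsilon}\Big).$$

The variant and its analysis are in Appendix F.

## 7 CONCLUSION

Path replication suffices for bounded $(1-1/e)$-regret in every caching network, and for bounded path lengths it is minimax optimal up to a constant. We have not shown that the dependence on $\epsilon$ or $d$ is optimal. It is also open whether the improvement over $\alpha_d$ can be made independent of $\chi$. Our algorithms are tuned for the worst case, and we have not evaluated them on traces.

## A PROPERTIES OF THE SUBSET SELECTOR

Fix $i$. For $m\in\{c-1,c\}$, let $\nu_m$ be the law on $m$-subsets $Y\subseteq\mathcal C-i$ with probabilities proportional to $W^Y$. It does not depend on $W_i$. Under $\mu_W$, conditionally on $\mathbb 1(i\in X)=b$, the set $X\setminus\{i\}$ has law $\nu_{c-b}$.

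**Lemma A.1.** *Let $Y\sim\nu_{c-1}$ and $Y'\sim\nu_c$ be independent, and let $j$ be uniform in $Y'\setminus Y$. Then $Y'-j\sim\nu_{c-1}$ and $Y+j\sim\nu_c$.*

*Proof.* The probability of a triple $(Y,Y',j)$ is proportional to

$$W^YW^{Y'}/(c-|Y\cap Y'|).$$

The map $(Y,Y',j)\mapsto(Y'-j,Y+j,j)$ is an involution on the possible triples. It preserves the product of weights and the intersection, so it preserves the law. ∎

*Proof of Lemma 4.1.* Let $b=\mathbb 1(i\in X)$ and $b'=\mathbb 1(i\in X')$. The new plan contains $i$ exactly when $b'=1$, which has probability $y_i(W')$. Condition on $b'$. If $b'=b$, the rest of the plan is unchanged and has law $\nu_{c-b'}$. If $b'\ne b$, it has that law by Lemma A.1, applied to $X\setminus\{i\}$ and $X'\setminus\{i\}$ in the appropriate order. ∎

We also use three facts.

**(F1)** Multiplying $W_i$ by $1+\eta$ multiplies $Z$ by $1+\eta y_i$, and multiplies $y_i$ by at most $1+\eta$. This follows from the definitions.

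**(F2)** For $j\ne i$, the marginal $y_j$ is nonincreasing in $W_i$, and $\Pr[j\in X,\,i\notin X]\ge y_j(1-y_i)$. Indeed, the inclusion $Y\subset Y+j$ in Lemma A.1 shows that every item is at least as likely under $\nu_c$ as under $\nu_{c-1}$. Neither law depends on $W_i$, while $y_i$ increases with $W_i$.

**(F3)** The odds $o_i=y_i/(1-y_i)$ are proportional to $W_i$. Multiplying the other weights by factors in $[1,2]$ multiplies $o_i$ by a factor in $[1/2,1]$. This follows from (F2), since doubling all other weights is equivalent to halving $W_i$.

## B PROOF OF THEOREM 4.2

Section 4.3 and the last line of Algorithm 2 show that the path replication rules hold.

Let $W^\tau$ and $X^\tau$ be the weights and plans just before request $\tau$. Their evolution does not depend on the actual contents. Let $\mathcal F_\tau$ be generated by the marks, probe outcomes, and flags of earlier requests. Here a probe's outcome records where it stopped, if it did. The weights $W^\tau$ are $\mathcal F_\tau$-measurable.

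**Lemma B.1.** *Conditionally on $\mathcal F_\tau$, the plans $X_v^\tau$ are independent, with laws $\mu_{W_v^\tau}$.*

*Proof.* This holds initially. Assume it for $\tau$, and condition further on the mark, which is independent of the plans.

A probe outcome is an intersection of events $\{i\notin X_v\}$ or $\{i\in X_v\}$, one for each probed cache. Conditioning on it preserves independence. Unprobed plans keep their laws, and each probed plan is conditioned only on the membership of $i$.

The flag probability is determined by $W^\tau$, the mark, and the probe outcome. Conditioning on the flag therefore changes nothing further. Finally, the redraws use independent coins, and Lemma 4.1 gives each probed plan the law $\mu_{W_v^{\tau+1}}$. ∎

Fix an optimal allocation $A^*$. By monotonicity we may assume $|A_v^*|=c_v$. For edge $k$ of request $r_\tau=(i,p)$, define

$$P=\prod_{v\in U_k}(1-y_{vi}),\qquad s=\sum_{v\in U_k}y_{vi},\qquad s^*=\sum_{v\in U_k}\mathbb 1(i\in A_v^*),\qquad I=\mathbb 1(P>1-\alpha_d).$$

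Marginals are evaluated at $W^\tau$, and we suppress the indices $(\tau,k)$. For any such indexed quantity $g$, write

$$\langle g\rangle=\mathbb E\sum_{\tau,k}w_{\tau k}\,g_{\tau k}.$$

Then $\mathrm{OPT}=\langle\min(1,s^*)\rangle$. By Lemma B.1, the expected gain of the plans is

$$F:=\mathbb E\sum_\tau f_{r_\tau}(X^\tau)=\langle1-P\rangle.$$

**Lemma B.2.** $F\ge(1-\eta/2)\,\alpha_d\,\mathrm{OPT}-3\bar LH/(q\eta)$.

*Proof.* Given $\mathcal F_\tau$, edge $k$ is marked and flagged with probability

$$\frac{qw_k}{\bar L}\cdot P\cdot\frac I{4P}=\frac{qw_kI}{4\bar L}.\tag{2}$$

The potential $\Phi=-\sum_v\ln\mu_{W_v}(A_v^*)$ is nonnegative and starts at a value at most $H$. It changes only when a flag is raised. Put $\lambda=1-\eta/2$. By (F1), the change at a flag is

$$\sum_{v\in U_k}\ln(1+\eta y_{vi})-s^*\ln(1+\eta)\le\eta(s-\lambda s^*).$$

Summing over flags and using (2) gives

$$\langle I(\lambda s^*-s)\rangle\le\frac{4\bar LH}{q\eta}.\tag{3}$$

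The arithmetic-geometric mean inequality and concavity give the standard bound [8]

$$1-P\ge1-(1-s/d)^d\ge\alpha_d\min(1,s).\tag{4}$$

If $I=0$, then $1-P\ge\alpha_d$. If $I=1$, then $1-P<\alpha_d$, so (4) forces $s<1$. In both cases,

$$1-P\ge\alpha_d(1-I+Is).\tag{5}$$

For all $I,\lambda\in[0,1]$, we have $1-I+I\lambda s^*\ge\lambda\min(1,s^*)$. Equivalently,

$$1-I+Is\ge\lambda\min(1,s^*)-I(\lambda s^*-s).\tag{6}$$

Apply $\langle\cdot\rangle$ to (5) and (6), and use (3) and $\alpha_d\le3/4$. ∎

**Lemma B.3.** $\mathrm{ALG}\ge(1-q)F-\bar LS$.

*Proof.* Call $(v,j)$ a *reservation* if $j\in X_v\setminus A_v$. Initially there are $S$ reservations.

A cache that lets a probe pass can add only the requested item to its plan, and it stores that item at once. A cache that stops a probe creates at most one reservation. Given the plans, request $\tau$ has a stopped probe with probability $qf_{r_\tau}(X^\tau)/\bar L$. Thus at most $qF/\bar L$ reservations are created in expectation.

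Suppose $f_{r_\tau}(A^\tau)<f_{r_\tau}(X^\tau)$. Then the first cache $v$ on the path with $i\in X_v^\tau$ does not store $i$, and neither does any earlier cache. The response passes through $v$, after which $(v,i)$ is no longer a reservation. So each such request removes a reservation, and it loses at most $\bar L$. Hence $F-\mathrm{ALG}\le\bar LS+qF$. ∎

The theorem follows from Lemmas B.2 and B.3, using $(1-\epsilon/2)^2\ge1-\epsilon$ and $S\le H$. ∎

*Proof of Corollary 4.3.* Comparing series term by term gives

$$d\ln\Big(1-\frac1d\Big)=-1-\sum_{m\ge1}\frac1{(m+1)d^m}\le-1+\ln\Big(1-\frac1{2d}\Big).$$

Thus $\alpha_d\ge1-1/e+1/(2ed)$. For $\epsilon=1/(5d)$, we have $\epsilon\alpha_d\le3/(20d)<1/(2ed)$, which proves the first claim. The second follows from $(1-\delta)\alpha_d\ge1-1/e-\delta$. ∎

## C PROOF OF LEMMA 4.4

Join each cache directly to a server by an edge of cost $\bar L$. We issue requests at one cache after another.

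For a cache of capacity $c$, let $m=\lfloor\log_4(N/c)\rfloor\ge1$, and fix a set $C_0$ of $4^mc$ items. In phase $l=1,\dots,m$, request a quarter of the items of $C_{l-1}$, sampled one at a time without replacement. Call the requested set $C_l$.

Given the past, each request of phase $l$ is uniform over at least $3|C_l|$ items. Any policy therefore has at most $c/3$ expected hits per phase. The static contents $C_m$ have $c$ hits in every phase.

Summing over caches, the expected $\alpha$-regret is at least $(\alpha-\frac13)\bar L\sum_vc_vm_v$. Moreover, $\ln(eN/c)\le1+(m+1)\ln4\le4m$, so $\sum_v c_vm_v\ge H/4$. Each cache receives at most $N/3$ requests, and some realization attains at least the expected regret. ∎

## D PROOF OF THEOREM 5.1

Lemmas B.1 and B.2 concern only plans and weights, so they still hold. We use the identity

$$1-\prod_l(1-y_l)=\sum_ly_l\prod_{m<l}(1-y_m).\tag{7}$$

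*Freezing.* Consider request $\tau$, in a round that begins with request $\tau_0$. Let $P^\circ$ be the value of $P$ computed from $W^{\tau_0}$. Let $M$ count the marked requests among $\tau_0,\dots,\tau-1$.

By (F1) and (F2), each marginal has grown by a factor of at most $(1+\eta)^M$. Applying (7) to the coordinatewise maximum of the old and new marginals gives

$$1-P\le(1+\eta)^M(1-P^\circ).$$

The count $M$ is independent of $\mathcal F_{\tau_0}$, and $\mathbb E(1+\eta)^M\le(1+q\eta)^{\bar R}\le e^{q\eta\bar R}$. Therefore

$$\mathrm{ALG}=\langle1-P^\circ\rangle\ge(1-q\eta\bar R)F.$$

*Fetching.* The number of fetches is at most the number of swaps in plans. Condition on $\mathcal F_\tau$ and on edge $k$ being marked. The probe stops with probability $1-P$, causing at most one swap at the stopping cache.

The $l$-th cache is probed with probability $\prod_{m<l}(1-y_m)$. If it lets the probe pass, it swaps with probability at most $2y_l$, by (F1). By (7), the expected number of swaps is at most $3(1-P)$ in total. Hence $\mathrm{UC}\le3q\bar wF/\bar L$.

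Our parameters give $\mathrm{ALG}-\mathrm{UC}\ge(1-\epsilon/2)F$. Lemma B.2 completes the proof. ∎

## E PROOF OF THEOREM 6.1

### E.1 The Algorithm

Add an unused label if $\chi$ is odd. The seed $\omega$ first selects a uniformly random perfect matching of the labels. Any two labels are matched with probability at least $1/\chi$. Independently for each matched pair, one label receives a uniform vector $\xi\in\{0,1\}^{\mathcal C}$ and the other receives $\mathbf 1-\xi$. Let $\xi_v$ be the vector of cache $v$'s label.

Cache $v$ maintains $W_v$ as before. For its initial plan and all redraws, it uses the tilted weights $2^{\xi_v}W_v$, multiplied coordinatewise. For the requested item $i$, define

$$y_v=y_i(W_v),\qquad z_v=y_i(2^{\xi_v}W_v),\qquad \bar z_v=\mathbb E_\xi\,y_i(2^\xi W_v).$$

A probed cache estimates $\bar z_v$ by an average $\hat z_v$ over $m=\lceil196/\epsilon^2\rceil$ fresh private samples of $\xi$. The probe accumulates

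$$P=\prod_{v\in U_k}(1-y_v),\qquad Q=\prod_{v\in U_k}(1-z_v),\qquad \hat s=\sum_{v\in U_k}\hat z_v.$$

If the probe does not stop, $P>1/25$, and $\hat s<1$, the flag is raised with probability $1/(625Q)$. Everything else is as in Algorithm 2, with $\eta=\epsilon$ and $q=\epsilon/2$.

By (F3), the odds of $z_v$ and $y_v$ are within a factor of two. Since $1+2o\le(1+o)^2$, it follows that

$$y_v/2\le z_v\le2y_v,\qquad P^2\le Q\le\sqrt P.\tag{8}$$

In particular, the flag probability is valid.

### E.2 The Gain from Opposite Tilts

For fixed weights, let $\bar Q=\mathbb E_\omega Q$. In this appendix, $s$ denotes $\sum_{v\in U_k}\bar z_v$.

**Lemma E.1.** $1-\bar Q\ge\beta\min(1,s)$.

*Proof.* Fix a cache and all coordinates of its tilt other than $i$. Changing coordinate $i$ from $0$ to $1$ changes the odds of $z_v$ from some value $o$ to $2o$.

Let $o^0$ and $\bar o$ be the odds of $y_v$ and $\bar z_v$. By (F3), $o\in[o^0/2,o^0]$ and $\bar o\in[o^0/2,2o^0]$. Thus $t=o/\bar o\in[1/4,2]$, and $z_v$ increases by

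$$\frac o{(1+o)(1+2o)}\ge\frac t{\max(1,t)\max(1,2t)}\cdot\frac{\bar o}{(1+\bar o)^2}\ge\frac{\bar z_v(1-\bar z_v)}4.\tag{9}$$

Condition on the matching, and let $u,v$ have matched labels, with tilts $\xi$ and $\mathbf 1-\xi$. Given $\xi_i$, (F2) shows that $z_u$ is nonincreasing and $z_v$ is nondecreasing in the other bits. Harris's inequality [9] states that oppositely monotone functions of independent bits have nonpositive covariance, so the conditional covariance is at most zero.

The two conditional means move in opposite directions with the fair bit $\xi_i$, by at least the amounts in (9). The law of total covariance gives

$$\operatorname{Cov}(z_u,z_v)\le-\bar z_u(1-\bar z_u)\,\bar z_v(1-\bar z_v)/64.$$

The caches in $U_k$ have distinct labels. Given the matching, they split into independent pairs and singletons. Hence $\bar Q\le\Gamma(\bar z)$, where

$$\Gamma(x)=\prod_v(1-x_v)\cdot\mathbb E\prod_{\{u,v\}\text{ matched}}\Big(1-\frac{x_ux_v}{64}\Big).$$

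This function is nonincreasing in each coordinate on the unit cube. So $\bar Q\le\Gamma(x)$ for $x=\bar z/\max(1,s)$. Put

$$\sigma=\sum_vx_v=\min(1,s),\qquad \Pi=\prod_v(1-x_v),\qquad e_2=\sum_{u<v}x_ux_v\le\tfrac12.$$

For nonnegative $a_l$ with sum at most $1$, we have $\prod_l(1-a_l)\le1-\frac12\sum_la_l$. Therefore

$$1-\bar Q\ge1-\Pi+\frac{\Pi e_2}{128\chi}.$$

If $1-\Pi\ge\frac45\sigma$, we are done, since $\beta\le4/5$. Otherwise $\Pi>1/5$, and the Bonferroni inequality $1-\Pi\ge\sigma-e_2$ gives $e_2>\sigma/5$. By (4) applied to $x$, we conclude that $1-\bar Q\ge\alpha_d\sigma+\sigma/(3200\chi)$. ∎

### E.3 The Regret Bound

Conditionally on $\omega$, the proof of Lemma B.1 applies to the tilted laws. Redefine

$$I=\mathbb 1(P>1/25)\,\Pr[\hat s<1],$$

where the probability is over the fresh samples. Given $\omega$ and $\mathcal F_\tau$, edge $k$ is marked and flagged with probability

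$$\frac{qw_k}{\bar L}\cdot Q\cdot\frac I{625Q}=\frac{qw_kI}{625\bar L}.$$

This depends only on the request and on $W^\tau$. The weights therefore form a Markov chain whose initial state and transition probabilities do not involve $\omega$. So *the weights are independent of the seed*, and $F=\langle1-\bar Q\rangle$.

Use the potential $\Phi=-\sum_v\mathbb E_\xi\ln\mu_{2^\xi W_v}(A_v^*)$. It is nonnegative and initially at most $H+S\ln2\le2H$. By (F1), a flag changes it by at most $\eta(s-\lambda s^*)$, where $\lambda=1-\eta/2$. Thus

$$\langle I(\lambda s^*-s)\rangle\le1250\,\bar LH/(q\eta).\tag{10}$$

We claim that

$$(1+\epsilon)(1-\bar Q)\ge\beta(1-I+Is).\tag{11}$$

If $P\le1/25$, then $I=0$ and $\bar Q\le1/5$ by (8), so (11) holds.

Otherwise, $\sum_vz_v\le\ln(1/Q)<7$ for every seed, so $s<7$. Also $z_v\le4\bar z_v$ by (8), so $\hat z_v$ has standard deviation at most $2\bar z_v/\sqrt m$. Hence

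$$\mathbb E|\hat s-s|\le2s/\sqrt m\le\epsilon\min(1,s).$$

For every value of $\hat s$,

$$\mathbb 1(\hat s\ge1)+s\,\mathbb 1(\hat s<1)\le\min(1,s)+|\hat s-s|.$$

Taking expectations gives $1-I+Is\le(1+\epsilon)\min(1,s)$. Lemma E.1 now yields (11).

Combining (6), (10), and (11), with $\beta\le4/5$, gives

$$F\ge\frac{\lambda\beta}{1+\epsilon}\,\mathrm{OPT}-\frac{1000\,\bar LH}{q\eta}.$$

Lemma B.3 holds unchanged, and $(1-\epsilon/2)^2/(1+\epsilon)\ge1-2\epsilon$. The theorem follows. ∎

## F PROOF OF THEOREM 6.2

Use Algorithm 2 with $\eta=\epsilon$ and $q=\epsilon/2$. Let $K$ be the smallest power of $1+\eta$ that is at least $12N/\epsilon$, so $K\le24N/\epsilon$.

We add an *aging step* at each cache that processes a flag, after redraw$(i)$ and before updating $A_v$. For each $j$ with $W_{vj}<W_{vi}/K$, in a fixed order, the cache multiplies $W_{vj}$ by $1+\eta$ and calls redraw$(j)$.

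All weights are powers of $1+\eta$. By induction, any two weights at a cache are within a factor $K$ between requests. In particular, each aged item satisfied $W_{vj}=W_{vi}/K$ before the request. The aged items are determined by the weights and the flag. Lemma 4.1 also applies to an unconditioned plan, by averaging its two cases. Hence Lemma B.1 remains valid.

*Aged items have small marginals.* Evaluate marginals before the request. A flag implies $1-y_{vi}\ge P>1/4$. For an aged item $j$, (F2) gives

$$\frac{y_{vj}}4\le\mu_{W_v}(j\in X,\,i\notin X)=\frac1K\,\mu_{W_v}(i\in X,\,j\notin X)\le\frac{y_{vi}}K.$$

Thus $y_{vj}\le\epsilon y_{vi}/(3N)$. By (F2), this bound still holds when $j$'s turn comes.

By (F1), aging therefore adds at most $\eta\epsilon y_{vi}/3$ to $\ln Z(W_v)$. The call redraw$(j)$ swaps only if $j$ is in the plan or in the fresh sample, which has probability at most $\epsilon y_{vi}/N$. So aging causes at most $\epsilon y_{vi}$ expected swaps at $v$.

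*Reservations.* Each aging swap creates at most one reservation. By (2) and (5), the expected number of these swaps is at most

$$\frac{\epsilon q}{4\bar L}\langle Is\rangle\le\frac{\epsilon qF}{4\alpha_d\bar L}\le\frac{qF}{2\bar L}.$$

The proof of Lemma B.3 now gives $\mathrm{ALG}\ge(1-3q/2)F-\bar LS$.

*Learning.* Define $s^*$ and $\Phi$ using $B^\tau$ in place of $A^*$. Each replacement in the comparator increases $\Phi$ by at most $\ln K$. Aging can only increase the comparator's weight, so a flag changes $\Phi$ by at most

$$\eta(1+\epsilon/3)(s-\lambda's^*),\qquad\text{where }\lambda'=\frac{1-\epsilon/2}{1+\epsilon/3}.$$

The proof of Lemma B.2, with $\lambda'$ in place of $\lambda$, yields

$$F\ge\lambda'\alpha_d\sum_\tau f_{r_\tau}(B^\tau)-\frac{3\bar L(H+\Lambda\ln K)}{q\eta}.$$

Since $(1-3\epsilon/4)\lambda'\ge1-2\epsilon$ and $S\le H$, the theorem follows. ∎
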